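\documentclass[12pt]{article}
\usepackage{amsthm,amsmath,amssymb}
\usepackage{natbib}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\theoremstyle{definition}
\newtheorem{example}{Example}

\begin{document}

\title{\textbf{A short proof that marginal treatment effects are identified without instruments}}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We give a short proof of the theorem of Pan, Wang, Zhang, and Zhou that linear potential outcomes and a nonlinear propensity score identify the marginal treatment effect (MTE) without an instrumental variable. If two different slope vectors for the continuous covariates fit the same data, then every gradient of the propensity score is a nonzero multiple of their difference. Both forms of the nonlinearity assumption forbid this. One argument thus covers any number of continuous covariates, and no system of equations has to be solved. We also examine the differentiability of the selection correction, which the original paper maintains without listing it as an assumption. It can be dropped when the multivariate nonlinearity condition holds at interior points, but not under the univariate condition.
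\end{abstract}

\section{Introduction}

The marginal treatment effect (MTE) of \citet{HV05} describes how the gain from a treatment varies with the unobserved reluctance to take it. It is usually recovered with an instrumental variable (IV), which moves the propensity score and leaves the potential outcomes alone. \citet{PWZZ}, henceforth PWZZ, showed that functional form can take over this task. In their model the regression of the outcome within each treatment group is a linear function of the covariates plus an unknown function of the propensity score. Their main result, Theorem~1, says that the two summands can be told apart when the propensity score is suitably nonlinear.

The proof of PWZZ solves for the coefficients in stages. The case of one continuous covariate is treated on its own. With several, they take two partial derivatives of the observed regression, eliminate the unknown function by division, and repeat this at a second point. They then invert the resulting $2\times 2$ system and obtain the other continuous coefficients by back substitution, before turning to the discrete covariates.

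In this paper we prove the same theorem, under the same assumptions, without the case distinction, the elimination, the matrix, or the back substitution. The observation behind this is that the two nonlinearity conditions of PWZZ are instances of one condition. A failure of identification for the continuous covariates would force the gradient of the propensity score to be nonzero everywhere and to stay on a fixed line. The condition for one covariate denies the first property, and the condition for several denies the second. The proof uses only the chain rule and continuity.

Our starting point is standard. Subtracting two observationally equivalent structures and differentiating the resulting identity is the method of \citet{NPV99} and \citet{DNV03} for additive control function models. The rank condition of \citet{R88} likewise requires that no nontrivial linear combination of the regressors be a function of the control. Our step for the discrete covariates is that of PWZZ, applied to a difference. The contribution lies in the joint treatment of the two nonlinearity conditions and in the computations that this removes.

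Identification through nonlinearity goes back to \citet{H79} and, for a nonparametric selection equation, to a remark of \citet{AP93}. \citet{EJL16} established it up to scale in a double index model, and PWZZ adapted their result. \citet{PZ24} follow the method of PWZZ in a sample selection model. Closest to our argument is \citet{KL26}, who study the same regression and start from the same difference identity. They give separate propositions for a scalar covariate with a non-injective propensity score, for two continuous covariates, and for one continuous covariate together with binary ones. The last two require a partial derivative of the propensity score to be nonzero almost surely. \citet[Proposition~1]{K26} treats several indices through projections orthogonal to their gradients, under density and moment conditions and with a Jacobian of full rank throughout. These results have different hypotheses from the theorem of PWZZ and do not cover its stationary point condition. Our comparison with the last two papers rests on their main texts, and individual steps may also occur in their appendices.

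Section~\ref{sec:model} recalls the model. Section~\ref{sec:id} states the assumptions and the theorem, and Section~\ref{sec:conc} concludes. The appendices contain (A) the proof and (B) a discussion of differentiability, on which the proof does not depend.

\section{Model}\label{sec:model}

We observe $(Y,D,X)$, where $X$ is a vector of covariates with support $\mathcal X$, $D$ is a binary treatment, and $Y=DY_1+(1-D)Y_0$ for integrable potential outcomes $Y_0$ and $Y_1$. Treatment follows the rule $D=1\{\mu(X)\ge U\}$, where $U$ may depend on $X$ and has an absolutely continuous conditional distribution function $F_{U|X}$. Let $\pi(x)=E[D\mid X=x]$, $P=\pi(X)$, and $V=F_{U|X}(U\mid X)$. Then $V$ is uniform on $[0,1]$ and independent of $X$, and almost surely
\[
D=1\{P\ge V\}.
\]
The MTE is $\Delta^{\mathrm{MTE}}(x,v)=E[Y_1-Y_0\mid X=x,V=v]$. No covariate is excluded from the outcome equations. Below, a prime denotes transposition and the superscript $(1)$ denotes a derivative.

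\section{Identification}\label{sec:id}

Let $U_d=Y_d-E[Y_d\mid X]$. The first two assumptions of PWZZ determine the form of the observed regression $m_d(x)=E[Y\mid X=x,D=d]$.

\medskip
\textbf{Assumption CMI} (Conditional Mean Independence). \textit{For $d=0,1$, $E[U_d\mid V,X]=E[U_d\mid V]$ almost surely.}

\medskip
\textbf{Assumption L} (Linearity). \textit{For $d=0,1$, there are $\alpha_d$ and $\beta_d$ such that $E[Y_d\mid X]=\alpha_d+X'\beta_d$ almost surely.}

\medskip
Define the selection corrections, with the intercepts absorbed, by
\begin{align*}
g_1(p)&=\alpha_1+\frac1p\int_0^pE[U_1\mid V=v]\,dv,\\
g_0(p)&=\alpha_0+\frac1{1-p}\int_p^1E[U_0\mid V=v]\,dv.
\end{align*}
These functions are continuous; the values $g_1(0)$ and $g_0(1)$ are understood as limits, when the limits exist. Given $X$ and $D$, the variable $V$ is uniform on $[0,P]$ if $D=1$ and on $(P,1]$ if $D=0$. Averaging $E[Y_d\mid X,V]=\alpha_d+X'\beta_d+E[U_d\mid V]$ over these intervals gives
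\begin{equation}\label{md}
m_d(x)=x'\beta_d+g_d(\pi(x)),\qquad d=0,1.
\end{equation}

We keep two standing conventions of PWZZ. First, $\pi$ and $m_d$ are regarded as known functions on $\mathcal X$, and (\ref{md}) is read pointwise there.\footnote{For example, if $\pi$ is continuous and $0<\pi<1$ on $\mathcal X$, then $\pi$ and $m_d$ have unique continuous versions, and these satisfy (\ref{md}) everywhere on $\mathcal X$.} The covariate values at which the assumptions below evaluate these functions are understood to lie in $\mathcal X$. Second, $g_d$ is differentiable. PWZZ use its derivative in their formula for the MTE and in both cases of their proof. Appendix~\ref{app:diff} examines this convention.

Split $X=(X^C,X^D)$ into its continuous and discrete parts, and split coefficient vectors in the same way. Take $X^D=0$ as the benchmark value. Let $\mathcal Z$ be the support of $X^C$, and put $\pi_0(z)=\pi(z,0)$ for $z\in\mathcal Z$.

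\medskip
\textbf{Assumption NL} (Non-Linearity). \textit{The functions $\pi_0$ and $m_d(\cdot,0)$, $d=0,1$, are differentiable, and the applicable one of the following conditions holds.}

\textit{-- NL1 ($\dim X^C=1$): $\pi_0^{(1)}(\tilde z)=0$ for some $\tilde z\in\mathcal Z$.}

\textit{-- NL2 ($\dim X^C\ge2$): for some $z,\tilde z\in\mathcal Z$ and some coordinates $k,j$,
\[
\frac{\partial_k\pi_0(z)}{\partial_j\pi_0(z)}\ne\frac{\partial_k\pi_0(\tilde z)}{\partial_j\pi_0(\tilde z)},
\]
all four partial derivatives being nonzero.}

\medskip
The last assumption links each discrete covariate to the benchmark. Write $e_k$ for the $k$-th unit vector.

\medskip
\textbf{Assumption S} (Support). \textit{For each coordinate $k$ of $X^D$, there are $z(k)\in\mathcal Z$ and a value $t_k\ne0$ of $X_k^D$ such that $\pi(z(k),t_ke_k)$ belongs to the support of $\pi_0(X^C)$.}

\begin{theorem}[PWZZ]\label{thm:main}
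Under Assumptions CMI, L, NL, and S, the vector $\beta_d$ and the restriction of $g_d$ to the support of $P$ are identified, for $d=0$ and $d=1$.
\end{theorem}

The proof is in Appendix~\ref{app:proof}. Two solutions of (\ref{md}) differ by a linear function $x'b$ that is also a function of $\pi(x)$. By the chain rule, $b^C$ is then a multiple of every gradient of $\pi_0$. A multiple of a zero vector is zero, and so is a common multiple of two nonparallel vectors. Assumption S then forces $b^D=0$ as well.

The proof uses NL1 and NL2 only through a common consequence: \emph{the gradients of $\pi_0$ are not all nonzero multiples of one nonzero vector.} Hence a stationary point suffices in every dimension, and so do any two linearly independent gradients. The argument also has a constructive reading: $\beta_d^C$ is the only point common to the observable sets $\nabla_z m_d(z,0)+\mathbb R\,\nabla\pi_0(z)$, $z\in\mathcal Z$. Under NL1 one of these sets is a point, and under NL2 two of them are nonparallel lines.

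Finally, the definition of $g_d$ gives, for almost every $v$,
\[
\Delta^{\mathrm{MTE}}(x,v)=x'(\beta_1-\beta_0)+\frac{d}{dv}\bigl[vg_1(v)+(1-v)g_0(v)\bigr].
\]
Theorem~\ref{thm:main} therefore identifies the MTE on the interior of the support of $P$.

\section{Conclusion}\label{sec:conc}

The only obstacle to identification in the model of PWZZ is a linear function of the covariates that can be written as a function of the propensity score. Their nonlinearity assumption removes its continuous part in one step, whatever the dimension, and their support assumption removes its discrete part. The coefficients never have to be computed.

\appendix
\numberwithin{equation}{section}
\numberwithin{theorem}{section}
\numberwithin{lemma}{section}
\numberwithin{example}{section}

\section{Proof of Theorem \ref{thm:main}}\label{app:proof}

Fix $d$, and let $(\beta,g)$ and $(\beta^*,g^*)$ both satisfy (\ref{md}). With $b=\beta-\beta^*$ and $G=g^*-g$,
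\begin{equation}\label{diff}
x'b=G(\pi(x)),\qquad x\in\mathcal X.
\end{equation}
Setting $x=(z,0)$ and differentiating in $z$ gives
\[
b^C=G^{(1)}(\pi_0(z))\,\nabla\pi_0(z).
\]
If $b^C\ne0$, every gradient of $\pi_0$ is therefore a nonzero multiple of $b^C$. But Assumption NL supplies either a zero gradient or two nonparallel ones. Hence $b^C=0$.

By (\ref{diff}), $G$ now vanishes on the range of $\pi_0$, and by continuity on the support of $\pi_0(X^C)$. At the point $(z(k),t_ke_k)$ of Assumption S, equation (\ref{diff}) thus reads $t_kb_k^D=0$, for each $k$. So $b=0$. Then $G$ vanishes on the range of $\pi$, and by continuity on the support of $P$. \qed

\section{Further discussion on differentiability}\label{app:diff}

Assumptions CMI, L, NL, and S make $g_d$ continuous but not necessarily differentiable. In this appendix we drop the convention that it is differentiable. With several continuous covariates, the intermediate value theorem can replace the chain rule.

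\begin{lemma}\label{lem:level}
Let $\pi_0$ be continuous on a convex set $K$ with nonempty interior. Suppose that $z'a=G(\pi_0(z))$ on $K$, for a vector $a\ne0$ and an arbitrary function $G$. Then $\pi_0(z)=f(z'a)$ on $K$ for a one-to-one function $f$.
\end{lemma}

\begin{proof}
Suppose that $z,\tilde z\in K$ satisfy $z'a=\tilde z'a=c$ and $\pi_0(z)<\pi_0(\tilde z)$. On the segment joining them, $\pi_0$ takes every value in the open interval $I=(\pi_0(z),\pi_0(\tilde z))$, so $G=c$ on $I$. The set $\{w\in K:\pi_0(w)\in I\}$ then lies in the hyperplane $w'a=c$. Yet it is nonempty and open in $K$, so it contains a ball, because the interior of $K$ is dense in $K$. This contradiction shows that $\pi_0(z)=f(z'a)$ for some $f$. Since $G(f(t))=t$, the function $f$ is one-to-one.
\end{proof}

\begin{theorem}\label{thm:nodiff}
Without differentiability of $g_d$, the conclusion of Theorem~\ref{thm:main} holds under Assumptions CMI, L, and S together with either of the following conditions:
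\begin{enumerate}
\item[(i)] $\pi_0$ is differentiable and NL2 holds at two interior points of $\mathcal Z$;
\item[(ii)] $\mathcal Z$ is convex with nonempty interior, and $\pi_0$ is continuous and not of the form $f(z'a)$ with $a\ne0$ and $f$ one-to-one.
\end{enumerate}
\end{theorem}

\begin{proof}
Appendix~\ref{app:proof} uses differentiability only to show that $b^C=0$. Suppose that $b^C\ne0$. By (\ref{diff}), we may take $a=b^C$ in Lemma~\ref{lem:level}. Under (ii), the choice $K=\mathcal Z$ gives a contradiction. Under (i), take for $K$ a small ball around each of the two points in turn. On each ball $\pi_0$ is constant in all directions orthogonal to $b^C$. Both gradients are therefore multiples of $b^C$, contrary to NL2.
\end{proof}

Under NL1, by contrast, no proof can do without some regularity of $g_d$ beyond continuity.

\begin{example}\label{ex:cubic}
Let $X$, $V$, and $W$ be independent, with $X$ uniform on $[-\frac12,\frac12]$ and $V,W$ uniform on $[0,1]$. Put $\pi(x)=\frac12+x^3$, $D=1\{\pi(X)\ge V\}$, and $Y_0=0$. Using the real cube root, define
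\[
\kappa(v)=-\frac{d}{dv}\Bigl[v\bigl(v-\tfrac12\bigr)^{1/3}\Bigr],\qquad v\ne\tfrac12.
\]
This function is integrable on $[0,1]$. Its average over $[0,p]$ is $-(p-\frac12)^{1/3}$, which equals $-x$ at $p=\pi(x)$. Consider two specifications of the treated outcome:
\[
Y_1=X+\kappa(V),\qquad Y_1^*=X+\kappa(\pi(X)W).
\]
We have $E[Y_1\mid X,V]=X+\kappa(V)$ and $E[Y_1^*\mid X,V]=0$. Both specifications thus satisfy Assumptions CMI and L, with slopes $1$ and $0$ respectively.

Given $X=x$ and $D=1$, both $V$ and $\pi(X)W$ are uniform on $[0,\pi(x)]$. The two specifications therefore generate the same distribution of $(Y,D,X)$. Assumption NL holds, since $m_0=m_1=0$ and $\pi^{(1)}(0)=0$, and Assumption S is vacuous. Nevertheless $\beta_1$ is not identified. The differentiability convention of PWZZ excludes the first specification, in which $g_1(p)=-(p-\frac12)^{1/3}$ has no derivative at $\pi(0)=\frac12$.
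\end{example}

\end{document}
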